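# THE STEP-WEIGHT FUNCTION OF A SPLINE SPACE AND NONPARAMETRIC DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

*Abstract.* A planar obstacle problem assigns a step-weight function to every spline space of degree $m$ on the unit interval. For polynomials this function is $\sqrt{x(1-x)}$. As $m\to\infty$, the kernel of the orthogonal projection onto the splines becomes the sine kernel scaled by the step weight. This holds uniformly in the knots at the points satisfying a local knot-counting condition, and it gives the asymptotic variance of the projection density estimator there. The same obstacle problem determines, for every knot sequence and up to a fixed power of $m+1$, the least eigenvalue of the normalized B-spline Gram matrix. For fine equidistant knots the limiting problem is solved explicitly.

**1. Introduction.** Let $m\ge1$, $k=m+1$, and let on $I=[0,1]$ the knots

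$$0=t_0=\dots=t_m<t_{m+1}\le\dots\le t_{d-1}<t_d=\dots=t_{d+m}=1,\qquad t_j<t_{j+k},\tag{1.1}$$

be given. Knots are always counted with multiplicity. The space $S$ of splines of degree $m$ is spanned by the B-splines $N_0,\dots,N_{d-1}$. Splines are extended by zero outside $I$ and may have complex coefficients. The symbols $(f,g)$ and $\|f\|$ refer to $L^2(\mathbb R)$. Put

$$c_j=\frac{t_j+t_{j+k}}2,\qquad h_j=\frac{t_{j+k}-t_j}2,\qquad w_j=\frac{2h_j}k,\qquad M_j=\frac{N_j}{w_j},$$

$$\psi_j(z)=\prod_{l=1}^{m}(z-t_{j+l}),\qquad \omega_j(z)=\prod_{l=0}^{k}(z-t_{j+l}),\qquad E(z)=\prod_{l=0}^{d+m}(z-t_l).$$

We need three standard facts (see [4]):

1° $N_j\ge0$, $N_j=0$ outside $[t_j,t_{j+k}]$, $\sum_j N_j=1$ on $I$, and $\int M_j=1$.

2° $\int M_jg^{(k)}=k!\,[t_j,\dots,t_{j+k}]g$ for smooth $g$.

3° $(z-x)^m=\sum_j\psi_j(z)N_j(x)$ for $x\in I$.

Two objects will be studied. One is the kernel $K(x,u)$ of the orthogonal projection onto $S$. The other is the least eigenvalue of the Gram matrix $[(M_j,N_l)]$, i.e.

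$$\lambda=\min_{a\neq0}\ \Big\|\sum_j a_jN_j\Big\|^2\Big/\sum_j w_j|a_j|^2,\qquad 0<\lambda\le1.\tag{1.2}$$

The number $\lambda^{-1/2}$ is the $L^2$ condition number of the B-spline basis.

If $d=k$, then $S$ consists of polynomials and $(N_j)$ is the Bernstein basis. In this case Ciesielski [6] estimated densities by means of the operator $f\mapsto\sum(M_j,f)N_j$. His analysis uses the eigenvalues of the Gram matrix ([7], [9]), of which the least is $\binom{2m+1}m^{-1}$, and the step weight $\sqrt{x(1-x)}$ of Ditzian and Totik [10]. The same weight fixes the scale on which $K$ looks like the sine kernel (see [13]). We ask what takes the place of this weight and of this eigenvalue when the knots are arbitrary.

Both answers come from one function. Let $V$ be the largest function of $z=x+iy$ such that $V+\log|E|$ is subharmonic in the plane and $V\le-k\log|y|$. The set where equality holds turns out to be of the form $|y|\ge\varphi(x)$, and we call $\varphi$ the *step weight* of $S$. The Main Theorem in Section 5 says that

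$$K(x,u)\approx\frac{\sin\big(k(u-x)/\varphi(x)\big)}{\pi(u-x)},\qquad K(x,x)\sim\frac k{\pi\varphi(x)}\qquad\text{as }m\to\infty.\tag{1.3}$$

The convergence is uniform over all knot sequences and all points $x$ satisfying the counting condition (2.10) with a fixed constant. The number of knots is not restricted. No rate of convergence is claimed.

Next, multiply $e^{V(c_j)}$ by the distances from $c_j$ to its $k$ nearest knots, and let $\Lambda$ be the largest of these products. Theorem 4.1 says that, with an absolute constant $C$,

$$k^{-C}\le\lambda\Lambda^2\le k^C\qquad\text{for all knots (1.1)}.\tag{1.4}$$

In Section 6 we find $\varphi$ and $\Lambda$ asymptotically for $q$ equal intervals, where $m\to\infty$ and $q/m\to\infty$. In that case $\lambda^{-1/m}$ tends to an explicit number close to $2.87$. The corresponding numbers are $\pi^2/4$ for cardinal splines on the whole line and $4$ for polynomials.

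The sine kernel is known to arise as $m\to\infty$ for cardinal splines [1]. Related results for interpolation at a fixed complete interpolating sequence are in [14]. Local asymptotics of spline estimators of fixed degree are treated in [12]. For the condition number with arbitrary knots there are worst-case bounds: $k2^k$ by Scherer and Shadrin [17], and $O(\sqrt k\log k\cdot2^k)$ by Zhong [18]. Those bounds do not distinguish one knot sequence from another. We know of no earlier form of (1.3) or (1.4) for general knots.

The method is to map $S$ isometrically onto a space of weighted polynomials in the plane. The transform used is the Cauchy wavelet transform (cf. [8]). The use of an extremal subharmonic function for upper bounds is borrowed from weighted potential theory [16]. The use of $\bar\partial$-estimates for lower bounds is borrowed from the study of polynomial Bergman kernels ([2], [3]).

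The letter $C$ denotes constants which are absolute unless a dependence is indicated. We shall often move the knots by an affine change of variable. This leaves $\lambda$ and $\Lambda$ unchanged, while $\varphi$ transforms as a length.

**2. The step-weight function.** For a set $J$ of indices let $E_J(z)=\prod_{l\in J}(z-t_l)$. A function $v$ is called *admissible* if

$$v+\log|E|\ \text{ is subharmonic in }\mathbb C,\qquad v(x+iy)\le-k\log|y|\ \text{ for }y\ne0.\tag{2.1}$$

For instance, $-\log|E_J|$ is admissible whenever $|J|=k$. For every circle of radius $r$ we have

$$\frac1{2\pi}\int_0^{2\pi}-\log|y_0+r\sin\theta|\,d\theta\le\log\frac2r.\tag{2.2}$$

By the sub-mean inequality with $r=2+|z|$, the functions $v+\log|E|$ have a common majorant $d\log(2+|z|)+\text{const}$. The upper regularization $U$ of their supremum is therefore subharmonic, and $V=U-\log|E|$ is the largest admissible function. It is even in $y$, and

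$$V\ge-\log|E_J|\ \text{ if }|J|=k,\qquad V=-k\log|z|+O(1)\ \text{ as }z\to\infty.\tag{2.3}$$

For $y\neq0$ define

$$W=-k\log|y|-V\ge0,\qquad D=\{z:\ y\ne0,\ W(z)=0\}.\tag{2.4}$$

Off the real axis $U$ solves the obstacle problem with the smooth obstacle $\log|E|-k\log|y|$. By the classical regularity theorem (see [5]), $W$ is locally $C^{1,1}$ there and $\Delta W=ky^{-2}1_{\{W>0\}}$.

At a real point other than a $k$-fold knot the obstacle tends to $+\infty$. Poisson modification shows that $U$ is harmonic near such a point. Near a $k$-fold knot $U$ is bounded by (2.3), so $\Delta U$ has no atom there. Consequently,

$$\Delta U=ky^{-2}1_D\quad\text{in }\mathbb C.\tag{2.5}$$

By (2.3), the lines $x=0$ and $x=1$, without their real points, lie in $D$.

The maximum principle will be used in its extended form: for subharmonic functions bounded above, finitely many points and the point at infinity may be disregarded. Note also that $\Phi^+=\max(\Phi,0)$ is subharmonic if $\Phi$ is continuous and is subharmonic on the set $\{\Phi>0\}$.

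LEMMA 2.6. *If $|J|<k$, then $v=V+\log|E_J|$ is a nonincreasing function of $|y|$ on each vertical line. If, moreover, $x$ is real, $|t_l-x|\le r$ for $l\in J$ and $|t_l-x|\ge r>0$ for $l\notin J$, then*

$$v(x+iy)\le v(x)\le k\log2-(k-|J|)\log r.\tag{2.7}$$

Proof. The function $v_0=\log|E_J|-k\log|y|$ is nonincreasing in $|y|$, and $v\le v_0$ with equality on $D$. Fix $h>0$. In the half-plane $y\ge h$ put

$$\Phi(z)=v(z)-v(z^*),\qquad z^*=\bar z+2ih,$$

omitting the points for which $z^*$ is a knot. By (2.3), $\Phi$ is bounded above, and it vanishes for $y=h$. If $z^*\in D$, then

$$v(z^*)=v_0(z^*)\ge v_0(z)\ge v(z).$$

Thus $\Phi(z)>0$ implies that $v$ is harmonic near $z^*$. Hence $\Phi^+$ is subharmonic and $\Phi\le0$, which is the monotonicity.

For (2.7) apply the sub-mean inequality on the circle $|z-x|=r$. The mean of $\log|E_J|$ is $|J|\log r$, and the mean of $V$ is at most $k\log(2/r)$ by (2.2). ∎

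In particular, $v_j=V+\log|\psi_j|$ is harmonic near the interval $(t_j,t_{j+k})$ and satisfies $\partial_y^2v_j\le0$ on it. So $v_j$ is convex on this interval. Define

$$\Lambda_j=h_je^{v_j(c_j)},\qquad\Lambda=\max_j\Lambda_j.\tag{2.8}$$

By (2.3) and (2.7) we have $1\le\Lambda_j\le2^k$.

PROPOSITION 2.9. *We have $|\nabla V|\le k/|y|$, and $W$ is nonincreasing in $|y|$. There is a function $\varphi$ on $I$ such that*

$$D=\{x+iy:\ x\in I,\ y\ne0,\ |y|\ge\varphi(x)\}.$$

*It satisfies*

$$0\le\varphi(x)\le\sqrt{x(1-x)},\qquad\int_I\frac{k\,dx}{\pi\varphi(x)}=\dim S.$$

*If there are no interior knots, then $\varphi(x)=\sqrt{x(1-x)}$ and $\Lambda=2^k$.*

Proof. For $y>0$ let $g=V_x-iV_y$. This function is continuous, it is holomorphic off $D$, and it equals $ik/y$ on $D$. Lemma 2.6 with $|J|=1$ gives $\operatorname{Im}g>0$. Therefore

$$\Phi=\operatorname{Im}\Big(z+\frac kg\Big)=y-\frac{k\operatorname{Im}g}{|g|^2}$$

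is harmonic off $D$, zero on $D$, and less than $y$. So $\Phi^+$ is subharmonic, is $O(|z|)$, and vanishes on the boundaries of both upper quadrants. The Phragmén–Lindelöf theorem gives $\Phi\le0$. It follows that $|g|\le k/y$ and $W_y=\operatorname{Im}g-k/y\le0$.

For $x<0$ the function $V+k\log|z|$ is subharmonic and bounded above, and it vanishes on the line $x=0$. Hence $V\le-k\log|z|<-k\log|y|$ there. The case $x>1$ is symmetric.

Next, $|z(1-z)|\ge|y|$, with equality off the real axis exactly on the circle with diameter $I$. Thus $-k\log|z(1-z)|$ is admissible, and the nonreal points of this circle lie in $D$. This gives the form of $D$ and the bound for $\varphi$.

Since $U=d\log|z|+O(1)$ at infinity, the mass of $\Delta U$ is $2\pi d$. The integral formula now follows from (2.5).

If $d=k$, then $U\ge0$ and $U=0$ on the circle. Hence $U=0$ in the disc, and the last assertion follows. ∎

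Let $\kappa\ge2$. A point $x$ is called *$\kappa$-regular* if for some $r>0$

$$\begin{gathered}(x-r,x+r)\ \text{ contains at most }(1-1/\kappa)k\text{ knots},\\ [x-\kappa r,x-r]\ \text{ and }\ [x+r,x+\kappa r]\ \text{ each contain at least }k\text{ knots}.\end{gathered}\tag{2.10}$$

Here are two cases in which one $\kappa$ serves for all large $m$. If the interior knots are simple and the ratio of the longest to the shortest knot interval is bounded, then every point of $[\delta,1-\delta]$, $\delta>0$, is regular, whatever the number of knots. If $k^{-1}\sum\delta_{t_l}$ converges weakly to a finite measure $\nu$, then any fixed $x\in(0,1)$ with $\nu\{x\}<1$ is regular.

LEMMA 2.11. *If (2.10) holds, then*

$$W(x+iy)\ge k\Big(\frac1\kappa\log\frac r{|y|}-\log2\Big),\qquad 2^{-\kappa}r\le\varphi(x)\le C_\kappa r.$$

Proof. Let $J$ be the set of indices of the knots in $(x-r,x+r)$. For $|y|\le r$ the first inequality follows from (2.7) and $|E_J|\ge|y|^{|J|}$. For $|y|>r$ it is trivial. It implies the lower bound for $\varphi(x)$.

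For the upper bound let $x=0$, $r=1$. Choose sets $J_\pm$ of $k$ indices with $1\le\pm t_l\le\kappa$. For $H>0$ put

$$p_l=\frac{H^2}{H^2+t_l^2},\qquad p=\frac{H^2}{H^2+\kappa^2},\qquad A_\pm=\sum_{J_\pm}|t_l|p_l\in[kp,k\kappa].$$

Let $\theta_l=\tau A_\mp$ for $l\in J_\pm$, where $\tau$ is fixed by $\sum\theta_lp_l=k$. Then $\sum\theta_lp_lt_l=0$ and

$$0<\theta_l\le\frac{A_\mp}{p(A_++A_-)}\le\frac{\kappa}{p(\kappa+p)}\le1,$$

provided $H=H(\kappa)$ is large. In the upper half-plane consider

$$F(z)=\sum\theta_l\log|z-t_l|-k\log y=\frac12\sum\theta_l\log\frac{|z-t_l|^2}y+\Big(k-\frac12\sum\theta_l\Big)\log\frac1y.$$

This is a nonnegative combination of Busemann functions, so it is convex along hyperbolic geodesics. Its gradient vanishes at $iH$, whence $F\ge F(iH)$. Therefore $F(iH)-\sum\theta_l\log|z-t_l|$ is admissible and equals $-k\log H$ at $iH$. Thus $iH\in D$. ∎

LEMMA 2.12. *For $\kappa\ge2$ and $0<\varepsilon<1$ there is $\delta>0$, independent of $m$ and of the knots, such that at every $\kappa$-regular point $x$:*

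(a) $\varphi(u)\le(1+\varepsilon)\varphi(x)$ *for* $|u-x|\le\delta\varphi(x)$;

(b) $W(x+iy)\ge\delta k$ *for* $0<|y|\le(1-\varepsilon)\varphi(x)$.

Proof. We shall use the following nondegeneracy property. Suppose that $G\ge0$ is continuous, $\Delta G\ge c>0$ on $\{G>0\}$, and $z_0$ is in the closure of $\{G>0\}$. Then

$$\max_{|z-z_0|\le\rho}G\ge c\rho^2/4.\tag{2.13}$$

For $G(z_0)>0$ this is the maximum principle for $G-c|z-z_0|^2/4$. The general case follows by continuity.

Suppose that the lemma fails. Take a sequence of counterexamples with $\delta\to0$, normalized by $x=0$ and $\varphi(0)=1$, and let $G_\nu$ be the corresponding functions $W/k$. In the upper half-plane

$$G_\nu(i)=0,\qquad|\nabla G_\nu|\le2/y,\qquad0\le\Delta G_\nu\le y^{-2}.$$

A subsequence converges locally in $C^1$ to a function $G\ge0$ with $G_y\le0$ and $\Delta G=y^{-2}$ on $\{G>0\}$. By Lemma 2.11 there is $Y\in(0,1]$ such that $G(iy)>0$ exactly for $y<Y$.

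We claim that $G$ vanishes near $ib$ for each $b>Y$. If not, we may assume that $ib$ is in the closure of $\{G>0,\ x>0\}$. Fix $a\in(Y,b)$.

Assume first that $G(\rho+ia)=0$ for arbitrarily small $\rho>0$. Then $G$ and $\nabla G$ vanish on both vertical sides of the rectangle $[0,\rho]\times[a,2b-a]$. The function $G_x$ is harmonic where $G>0$ and zero elsewhere, so $|G_x|$ is subharmonic. Compare it with a multiple of

$$\cos\frac{\pi(x-\rho/2)}{2\rho}\,\cosh\frac{\pi(y-b)}{2\rho}.$$

We get $|G_x|=O(e^{-c/\rho})$, and hence $G=o(\rho^2)$, for $0\le x\le\rho$, $|y-b|\le\rho$. This contradicts (2.13) for $G1_{\{x>0\}}$ at $ib$.

It follows that $G>0$ on some rectangle $(0,\rho)\times(0,a)$. Let $O$ be the component of $\{G>0,\ x>0\}$ containing it. The function $G-\log(|z|/y)$ is harmonic in $O$ and vanishes together with its gradient on the segment from $iY$ to $ia$. So it vanishes in $O$. Since $\log(|z|/y)>0$ for $x>0$, the set $O$ has no boundary point in the open first quadrant, and it is the whole quadrant. Then $G(iy)=0$ for all $y>0$. This contradicts $Y>0$ and proves the claim.

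By the claim and (2.13), for each $b>Y$ the functions $G_\nu$ eventually vanish in a fixed neighbourhood of $ib$. As $\varphi(0)=1$, this forces $Y=1$. Now $b=1+\varepsilon$ gives (a), and $G(i(1-\varepsilon))>0$ gives (b), with one $\delta$ for all large $\nu$. This contradicts the choice of the sequence. ∎

**3. Splines as weighted polynomials.** For $f\in L^2(\mathbb R)$ and $y\ne0$ define

$$\mathcal Cf(z)=\int\frac{f(u)\,du}{(z-u)^{k+1}}.\tag{3.1}$$

With $\hat f(\xi)=\int f(u)e^{-i\xi u}du$ we have, for $\pm y>0$,

$$\mathcal Cf(z)=\frac{(\mp i)^{k+1}}{k!}\int_{\pm\xi>0}|\xi|^ke^{i\xi z}\hat f(\xi)\,d\xi.\tag{3.2}$$

Plancherel's theorem in $x$, followed by integration in $y$, gives

$$\int_{\mathbb C}|\mathcal Cf|^2d\mu=\|f\|^2,\qquad d\mu=b_k|y|^{2k-1}dx\,dy,\qquad b_k=\frac{4^kk!^2}{4\pi^2(2k-1)!}\asymp k^{3/2}.\tag{3.3}$$

PROPOSITION 3.4. *The image $\mathcal CS$ consists of the functions $P/E\in L^2(\mu)$ with $P$ entire. If $s=\sum a_lN_l$ and $t_j<x<t_{j+k}$, then*

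$$\mathcal Cs=\sum_l\frac{w_la_l}{\omega_l},\qquad a_j=-\frac k{2\pi}\int_{-\infty}^\infty(\psi_j\,\mathcal Cs)(x+iy)\,dy.\tag{3.5}$$

*If $x\in I$ is not a $k$-fold knot, then*

$$s(x)=-\frac k{2\pi}\int_{-\infty}^\infty(iy)^m\,\mathcal Cs(x+iy)\,dy.\tag{3.6}$$

Proof. By 2°, $\mathcal CM_l=1/\omega_l$. Since $\mathcal C$ is injective, comparison of dimensions gives $\mathcal CS=\{P/E:\deg P<d\}$.

Conversely, let $P$ be entire with $P/E\in L^2(\mu)$. Average $\log|P|^2$ over the disc with centre $z$ and radius $|z|/2$. Jensen's inequality and (2.2) give $|P(z)|^2=O(|z|^{2d-1})$, so $\deg P<d$.

For $l\ne j$ the function $\psi_j/\omega_l$ is $O(|z|^{-2})$ and has all its poles on one side of the line of integration. Its integral is therefore zero. For $l=j$ it equals $1/((z-t_j)(z-t_{j+k}))$, and the integral is $-\pi/h_j$. This proves (3.5), and (3.6) follows by 3°. ∎

LEMMA 3.7. *If $P$ is entire, $\alpha\ge k$ and $|P/E|\le|y|^{-\alpha}$, then $|P/E|\le e^{\alpha V/k}$.*

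Proof. The function $(k/\alpha)\log|P/E|$ is admissible. ∎

To construct splines we use the subharmonic function

$$\Psi=\Big(1-\frac1{2k}\Big)V+\log|E|=\Big(1-\frac1{2k}\Big)U+\frac1{2k}\log|E|.$$

It satisfies

$$e^{-2\Psi}\ge|y|^{2k-1}|E|^{-2},\quad\text{with equality on }D.\tag{3.8}$$

The following two known results hold for any subharmonic $\Psi$ in $\mathbb C$.

(H) Let $h$ be smooth with compact support, and let $\Psi$ be smooth with $\Delta\Psi>0$ near that support. Then the equation $\bar\partial u=h$ has a solution with

$$\iint|u|^2e^{-2\Psi}\le C\iint\frac{|h|^2e^{-2\Psi}}{\Delta\Psi}.$$

This is Hörmander's estimate ([11], Lemma 4.4.1), applied to smooth strictly subharmonic weights decreasing to $\Psi$.

(OT) If $\Psi(z_0)>-\infty$, then there is an entire $P$ with

$$|P(z_0)|=e^{\Psi(z_0)},\qquad\iint\frac{|P|^2e^{-2\Psi}}{(1+|z-z_0|^2)^2}\le C.$$

This is the extension theorem of Ohsawa and Takegoshi [15] for a point of $\mathbb C$.

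**4. The least eigenvalue of the Gram matrix.** In this section $A\preceq B$ means that $A\le k^CB$ with an absolute $C$. Recall that $k\ge2$.

THEOREM 4.1. *For all $m\ge1$ and all knots (1.1),*

$$\Lambda\preceq\lambda^{-1/2}\preceq\Lambda.$$

Proof. Fix $j$ and normalize so that $[t_j,t_{j+k}]=[-1,1]$.

Both halves of the proof use the same division. Given $R=P/E$ with $P$ entire, let $\ell$ be the linear function which agrees with $\omega_jR$ at $\pm ik$. Put

$$\tilde R=\frac{R-\ell/\omega_j}{z^2+k^2},\qquad\text{so that}\qquad\psi_jR=(z^2+k^2)\psi_j\tilde R+\frac{\ell}{z^2-1}.\tag{4.2}$$

Then $E\tilde R$ is entire. In the unit discs around $\pm ik$ we have $|y|^k\asymp k^k$ and $|\omega_j|\asymp k^{k+1}$. Outside the concentric discs of radius $1/2$ we have $1+|z|^2\preceq|z^2+k^2|$.

*The upper bound.* Let $s=\sum a_lN_l$, $R=\mathcal Cs$, and

$$A_j=\sup_{\rho\ge1}\frac1{2\rho}\int_{-\rho}^\rho|s|.$$

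Splitting the integral at $|u|=2(1+|z|)$, we find

$$|R(z)|\le|y|^{1-k}\int\frac{|s(u)|\,du}{|z-u|^2}\le CA_j(1+|z|)|y|^{-k-1}.$$

Hence $|\ell(z)|\preceq A_j(1+|z|)$. Since $|\omega_j|\ge|y|^{k+1}$, we obtain $|\tilde R|\preceq A_j|y|^{-k-1}$ outside the two small discs. By the maximum modulus principle this holds inside them as well. Lemma 3.7 now gives

$$|\tilde R|\preceq A_je^{(1+1/k)V}.$$

On the imaginary axis, Lemma 2.6 gives $|\psi_j|e^V\le\Lambda_j$. Consequently, $e^{V/k}\le(\Lambda_j/|y|^m)^{1/k}\le2|y|^{-m/k}$ there. By (4.2),

$$\int_{-k}^k|(\psi_jR)(iy)|\,dy\preceq A_j\Lambda_j.\tag{4.3}$$

The rest of the integral in (3.5) equals $\int s(u)\tau(u)\,du$, where

$$\tau(u)=\int_{|y|>k}\frac{\psi_j(iy)\,dy}{(iy-u)^{k+1}}=-\int_{|y|\le k}\frac{\psi_j(iy)\,dy}{(iy-u)^{k+1}},\qquad u\ne0.$$

The second equality is Cauchy's theorem. We have $|\psi_j(iy)|\le2\max(|y|,k)^m$. Using the first expression for $|u|\le k$ and the second for $|u|>k$, we get $|\tau(u)|\le8k/(k^2+u^2)$. So $\int|s\tau|\le CA_j$. Together with (4.3) this proves

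$$|a_j|\preceq\Lambda_jA_j.$$

Return to the original variable. On $[t_j,t_{j+k}]$ the number $A_j$ does not exceed the uncentred Hardy–Littlewood maximal function $s^*$. Almost every point lies in at most $k$ of these intervals. Therefore

$$\sum_jw_j|a_j|^2\preceq\Lambda^2\sum_j\frac1k\int_{t_j}^{t_{j+k}}(s^*)^2\le C\Lambda^2\|s\|^2.$$

*The lower bound.* Use the normalized variable again. There are at most $m$ knots in $(-1,1)$. Hence for some $\delta\in[0,1/(2k)]$ both points $\pm\delta$ are at distance at least $1/(4k^2)$ from all knots. Since $v_j$ is convex, one of them, say $x$, satisfies $e^{v_j(x)}\ge\Lambda_j$. By (2.7) with $J=\emptyset$ we also have $V(x)\le k\log(8k^2)$.

Apply (OT) at $x$ and put $R=P/E$. Then $|R(x)|=e^{V(x)}e^{-V(x)/(2k)}$. With (3.8) this gives

$$\Lambda_j\preceq|(\psi_jR)(x)|,\qquad\int\frac{|R|^2d\mu}{(1+|z|^2)^2}\preceq1.\tag{4.4}$$

The mean value inequality yields $|R(\pm ik)|\preceq k^{-k}$, so $|\ell(z)|\preceq1+|z|$. Moreover,

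$$\int|\omega_j|^{-2}d\mu=\|M_j\|^2\le k/2.$$

The integral of $|\tilde R|^2d\mu$ outside the two small discs is thus $\preceq1$. The same is true inside them, because the circular means of $|\tilde R|^2$ increase with the radius. By Proposition 3.4, $\tilde R=\mathcal Cs$ for a spline $s$ with $\|s\|\preceq1$. Now (3.5), (1.2) and the Schwarz inequality give

$$|(\psi_j\tilde R)(x)|^2\preceq\lambda^{-1}\sum_lw_l\left|\frac{\psi_j(x)}{\omega_l(x)}\right|^2.\tag{4.5}$$

We show that the last sum is at most $C$. The term $l=j$ is bounded, and by symmetry it suffices to treat $l>j$. Let $p=\max(l,j+k)$. After cancellation, the denominator of $\psi_j/\omega_l$ has the factors with indices $p,\dots,l+k$, each of modulus at least $1-1/(2k)$. The numerator has two factors fewer, each of modulus at most $1+1/(2k)$. Hence

$$\left|\frac{\psi_j(x)}{\omega_l(x)}\right|\le\frac C{(t_p-x)(t_{l+k}-x)}\le C.$$

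Further, $kw_l=(t_{l+k}-t_p)+(t_p-t_l)$. The second term is at most $2$, and it vanishes for $l\ge j+k$. So the sum over $l>j$ is at most

$$C+\frac Ck\sum_{l>j}\int_{t_p}^{t_{l+k}}\frac{du}{(u-x)^2}\le C+C\int_1^\infty\frac{du}{(u-x)^2}\le C.$$

Combining (4.2), (4.4) and (4.5), we obtain $\Lambda_j\preceq\lambda^{-1/2}+1\le2\lambda^{-1/2}$. ∎

**5. The estimators.** Let $X_1,\dots,X_n$ be independent random variables with a common density $f$ on $I$. The projection estimator is

$$f_{m,n}(x)=\frac1n\sum_{l=1}^nK(x,X_l).\tag{5.1}$$

It is a spline with integral $1$, but it need not be nonnegative. To describe its kernel we use

$$\sigma_\beta(u)=\frac{\sin\beta u}{\pi u},\qquad\hat\sigma_\beta=1_{[-\beta,\beta]},\qquad\|\sigma_\beta\|^2=\frac\beta\pi.$$

In the next two lemmas a sequence of spline spaces with $k\to\infty$ is given. The variable is normalized so that $0$ is $\kappa$-regular, with $\kappa$ fixed, and $\varphi(0)=1$. We write $\Gamma_p$ for a gamma random variable with shape $p$ and scale $1$.

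LEMMA 5.2. *If $F\in L^2(\mathbb R)$ and $\hat F=0$ outside $[-1,1]$, then $F_k(u)=\sqrt k\,F(ku)$ satisfies $\operatorname{dist}(F_k,S)\to0$ in $L^2(\mathbb R)$.*

Proof. By density we may assume that $\|F\|=1$ and that $\hat F$ is smooth and supported in $a\le|\xi|\le b$, where $0<a<b<1$.

By (3.3), $|\mathcal CF_k|^2d\mu$ is a probability measure. By (3.2), the law of $|y|$ under this measure is that of $\Gamma_{2k}/(2k|\xi|)$, where $\xi$ is independent of $\Gamma_{2k}$ and has the density $|\hat F|^2/(2\pi)$.

To estimate $x$, note that for $\xi,y>0$

$$\frac1k\,\partial_\xi\big(\xi^ke^{-k\xi y}\hat F\big)=\xi^ke^{-k\xi y}\Big(\frac{\hat F'}k+\Big(\frac1\xi-y\Big)\hat F\Big),$$

and similarly for $\xi,y<0$. Plancherel's theorem gives

$$\int x^2|\mathcal CF_k|^2d\mu\le\frac{\|\hat F'\|^2}{\pi k^2}+\frac2{a^2}\operatorname{Var}\frac{\Gamma_{2k}}{2k}\to0.$$

Thus the measures concentrate on the set $T=\{iy:\ 1/b\le|y|\le1/a\}$.

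By Lemma 2.12(a), a fixed neighbourhood of $T$ lies in $D$ for all $k$. Take a smooth function $0\le\chi\le1$, compactly supported in this neighbourhood and equal to $1$ near $T$. Near its support $\Delta\Psi=(k-\frac12)y^{-2}$. By (H) and (3.8), the equation

$$\bar\partial u=E\,\mathcal CF_k\,\bar\partial\chi$$

has a solution with $\int|u/E|^2d\mu=O(1/k)$.

The function $\chi E\,\mathcal CF_k-u$ is entire. By Proposition 3.4, $\chi\,\mathcal CF_k-u/E=\mathcal Cs$ for some $s\in S$. Finally,

$$\|F_k-s\|^2\le2\int(1-\chi)^2|\mathcal CF_k|^2d\mu+2\int|u/E|^2d\mu\to0.\qquad∎$$

LEMMA 5.3. *Fix $0<Y<1$ and define $g_k$ by $\hat g_k(\xi)=\mathbb P\{\Gamma_k>Y|\xi|\}$. Then*

$$\sup\{|s(0)-(s,g_k)|:\ s\in S,\ \|s\|\le1\}\to0.$$

Proof. By (3.2), the part $|y|>Y$ of (3.6) equals $(s,g_k)$. The Schwarz inequality gives $|\mathcal Cs|\le\sqrt\pi\,|y|^{-k-1/2}$, and Lemma 3.7 improves this to

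$$|\mathcal Cs|\le\sqrt\pi\,|y|^{-k-1/2}e^{-W}.$$

For $0<y\le Y$ and $k\ge\kappa$, Lemmas 2.11 and 2.12(b) give

$$e^{-W(iy)}=e^{-\kappa W/k}\,e^{-(1-\kappa/k)W}\le C_\kappa\,y\,e^{-\delta(k-\kappa)}.$$

The part $|y|\le Y$ of (3.6) is therefore at most

$$C_\kappa ke^{-\delta(k-\kappa)}\int_0^1y^{-1/2}dy,$$

which tends to $0$. ∎

MAIN THEOREM. *Let $\kappa\ge2$ be fixed and put $\beta=k/\varphi(x)$. Then, as $m\to\infty$, uniformly over all knots (1.1) and all $\kappa$-regular points $x$,*

$$\text{(i)}\qquad\frac1\beta\int_{\mathbb R}\Big|K(x,u)-\frac{\sin\beta(u-x)}{\pi(u-x)}\Big|^2du\to0,$$

$$\text{(ii)}\qquad\frac1\beta\,K\Big(x+\frac a\beta,\,x+\frac b\beta\Big)\to\frac{\sin(a-b)}{\pi(a-b)}\quad\text{for bounded real }a,b.$$

*In particular, $K(x,x)=(1+o(1))\,k/(\pi\varphi(x))$.*

Proof. Both statements are affinely invariant. It is thus enough to treat an arbitrary sequence normalized as above, for which $\beta=k$.

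Let $Q$ be the orthogonal projection onto $S$. Lemma 5.3 says that $\|K(0,\cdot)-Qg_k\|\to0$. Lemma 5.2 with $F=\sigma_1$ says that $\|\sigma_k-Q\sigma_k\|=o(\sqrt k)$. Hence

$$\|K(0,\cdot)-\sigma_k\|\le\|g_k-\sigma_k\|+o(\sqrt k).$$

By the law of large numbers and dominated convergence,

$$\frac1k\|g_k-\sigma_k\|^2=\frac1{2\pi}\int\big|\mathbb P\{\Gamma_k>kY|\xi|\}-1_{[-1,1]}(\xi)\big|^2d\xi\to\frac1\pi\Big(\frac1Y-1\Big).$$

Letting $Y\to1$ we get (i).

For (ii) observe that the points within $r/2$ of $x$ are $(2\kappa+1)$-regular. Let $x'=x+a/\beta$ and $x''=x+b/\beta$. Lemmas 2.11 and 2.12(a), applied at $x$ and at $x'$, give $\varphi(x')/\varphi(x)\to1$. The same holds for $x''$. It remains to use (i) in the identity

$$K(x',x'')=(K(x',\cdot),K(x'',\cdot)).\qquad∎$$

COROLLARY 5.4. *Let the density $f$ be continuous on $I$. Then, as $m\to\infty$, uniformly in $n$, in the knots and in the $\kappa$-regular points $x$,*

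$$\operatorname{Var}f_{m,n}(x)=\frac{m+1}{\pi n\,\varphi(x)}\,\big(f(x)+o(1)\big).$$

*If, in addition, $f(x)$ stays away from $0$ and $n\varphi(x)/m\to\infty$, then the law of $(f_{m,n}(x)-\mathbb Ef_{m,n}(x))/\sqrt{\operatorname{Var}f_{m,n}(x)}$ tends to the standard normal law.*

Proof. We have $\beta\ge2k$. By Lemma 2.11, the distance from $x$ to the ends of $I$ is at least $k/(C_\kappa\beta)$. Thus (i) gives

$$\int K(x,u)^2f(u)\,du=\frac\beta\pi\,(f(x)+o(1)),\qquad\int K(x,u)f(u)\,du=O(\log\beta)+o(\sqrt\beta).$$

The formula for the variance follows.

Where $|K(x,u)|>\beta$ we have $|K(x,u)|\le2|K(x,u)-\sigma_\beta(u-x)|$. The integral of $K^2f$ over this set is therefore $o(\beta)$. Since $\beta=o(\sqrt{n\beta})$, Lindeberg's condition is satisfied. ∎

**6. Computing the step weight for equidistant knots.** Let the interior knots be $1/q,\dots,(q-1)/q$. Define $\varphi_*$ on $(0,\infty)$ by

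$$\varphi_*\Big(\frac{2\log(\pi/\eta)}{\pi^2-\eta^2}\Big)=\frac1{\pi+\eta},\qquad0<\eta<\infty.\tag{6.1}$$

The argument is the reciprocal of the logarithmic mean of $\pi^2$ and $\eta^2$. So $\varphi_*$ increases from $\varphi_*(0)=0$ to $1/\pi$. Put also

$$Z(\gamma)=\frac{\gamma+2\log(\pi/\gamma)}{\pi^2+\gamma^2}=\frac2\pi\int_0^\infty\frac{\eta\,d\eta}{(\pi+\eta)(\eta^2+\gamma^2)},\qquad\operatorname{Re}\gamma>0.\tag{6.2}$$

Let $\gamma_0\approx0.582$ be the positive root of

$$\gamma+(\gamma+2)\log(\pi/\gamma)=\pi^2/2.\tag{6.3}$$

It is unique, since the derivative of the left-hand side is $\log(\pi/\gamma)-2/\gamma<0$.

THEOREM 6.4. *Let $m\to\infty$ and $q/m\to\infty$. Then for each $\delta>0$*

$$\varphi(x)=(1+o(1))\,\frac kq\,\varphi_*\Big(\frac{qx}k\Big)\quad\text{uniformly for }\ \frac{\delta k}q\le x\le\frac12,$$

*and*

$$\lambda^{-1/(2m)}\to\frac\pi{2+\gamma_0}\exp\int_0^{\gamma_0}Z(\gamma)\,d\gamma\approx1.694.$$

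Proof. Rescale $I$ to $[0,L]$, $L=q/k$, so that the interior knots become the points $l/k$.

*The limiting solution.* By (6.2), $Z$ decreases from $\infty$ to $0$ on the positive axis. The point $Z(-i\eta)$ runs through the graph (6.1), the singularity at $-i\pi$ being removable. Moreover, $\operatorname{Im}Z$ is bounded in the fourth quadrant. By the argument principle, $Z$ maps this quadrant conformally onto

$$O=\{x>0,\ 0<y<\varphi_*(x)\}.$$

Let $\gamma(z)$ be the inverse map and let $g=i\pi-\gamma(z)$. On the graph $g=i/y$. Hence there is a harmonic function $v_*$ in $O$ with $\partial_xv_*-i\partial_yv_*=g$ which joins $-\log y$ along the graph in a $C^1$ manner. Extend it evenly in $y$, and by $-\log|y|$ on

$$D_*=\{x\ge0,\ y\neq0,\ |y|\ge\varphi_*(x)\}.$$

Since $\operatorname{Im}g=\pi$ on the real axis, $v_*+\pi|y|$ is subharmonic for $x>0$ and harmonic off $D_*$. Also $\partial_xv_*\le0$.

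The bounded harmonic function $\operatorname{Im}(z+1/g)$ is zero on the graph and negative on the axis, so it is negative in $O$. This gives $\operatorname{Im}g<1/y$. Therefore $W_*=-\log|y|-v_*$ is positive in $O$.

By (6.2), $\gamma(z)=1/z+O(\log(1/|z|))$ as $z\to0$, and $\gamma(z)\to0$ as $x\to\infty$. Comparing with the values on the graph, we obtain

$$v_*+\log|z|\to0\ \text{ as }z\to0,\qquad v_*\to1+\log\pi-\pi|y|\ \text{ as }x\to\infty,\ |y|\le1/\pi.\tag{6.5}$$

*Comparison with $V$.* In the strip $0\le x\le L$ let

$$\Theta(z)=\pi k|y|-\log|2\sin\pi kz|-\log\Big|1+\frac1{kz}\Big|-\log\Big|1+\frac1{k(L-z)}\Big|.$$

If $\rho$ is the distance from $z$ to the interior knots, then $\Theta=\log^+(1/(k\rho))+O(1)$. We shall show that

$$V=kv_*+\Theta+o(k)\quad\text{uniformly for }0<x\le L/2.\tag{6.6}$$

Let $\tilde V=k\max(v_*(z),v_*(L-\bar z))+\Theta$. Then $\tilde V+\log|E|$ is subharmonic in the open strip, and

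$$\tilde V\le-k\log|y|+C.$$

This inequality is clear for $\rho\ge1/(2k)$. For $\rho<1/(2k)$ and, say, $x\le L/2$, we have $x\ge1/(2k)$. Then (6.5) gives $kW_*\ge W_*\ge\log(1/(k|y|))-C$, which suffices because $\rho\ge|y|$.

Thus $\tilde V-C-V$ is subharmonic off $D$ and nonpositive on $D$, in particular on the sides of the strip. It is bounded above by (2.3) and (6.5). Hence it is nonpositive, which gives the lower bound in (6.6).

For the upper bound let $x_1=3L/4+O(1/k)$ lie midway between two knots, and put $\Phi=V-kv_*-\Theta-C$. For a suitable $C$ this function is nonpositive on $D_*$. It is subharmonic off $D_*$ and bounded above near $0$. So $\Phi^+$ is subharmonic in $(0,x_1)\times(-1/\pi,1/\pi)$ and vanishes on three sides of this rectangle.

On the fourth side, $V(x_1+iy)\le V(x_1)\le Ck$ by Lemma 2.6 with $r=1/4$, and so $\Phi\le Ck$. Comparison with $Cke^{x-x_1}\cos y$ gives $\Phi\le Cke^{-L/4}$ for $x\le L/2$. This proves (6.6).

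*The step weight.* The points of $[\delta,L/2]$ satisfy (2.10) with $r=\min(\delta,1/8)$ and $\kappa=2/r$. By Lemma 2.11, $\varphi$ lies between two positive constants there. By (6.6), $W/k-W_*\to0$ uniformly at such heights.

Now $W=0$ at the height $\varphi(x)$. By Lemma 2.12(b), $W/k$ stays away from $0$ at the height $(1-\varepsilon)\varphi(x)$. On the other hand, $W_*$ is positive exactly below the graph of $\varphi_*$, and by (6.5) this remains true in the limit $x\to\infty$. It follows that $\varphi-\varphi_*\to0$ uniformly on $[\delta,L/2]$.

*The eigenvalue.* By symmetry it is enough to consider $c=c_j\le L/2$. Then $h=h_j=\min(c,1/2)$. The polynomial $\psi_j$ has $p=2kh-1$ simple zeros placed symmetrically around $c$, and $m-p$ zeros at the origin. The reflection formula for the gamma function gives

$$\lim_{x\to c}\frac{|\psi_j(x)|}{|2\sin\pi kx|}=\frac{h^{m-p}\,\Gamma(kh)^2}{2\pi k^p}.$$

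By Stirling's formula and (6.6), uniformly in $j$,

$$\frac1k\log\Lambda_j=v_*(c)+\log h-2h+o(1).$$

The main term has the derivative $(1/c-2)^+-\gamma(c)$ with respect to $c$. By (6.2) and (6.3), this derivative changes sign once, from plus to minus, at $c_0=Z(\gamma_0)=1/(2+\gamma_0)$. From (6.5) and $\partial_xv_*=-\gamma$ on the axis we find

$$v_*(c_0)=1+\log\pi+\int_{c_0}^\infty\gamma(x)\,dx=1+\log\pi+\int_0^{\gamma_0}Z(\gamma)\,d\gamma-\gamma_0c_0.$$

Consecutive points $c_j$ are at most $1/k$ apart. Hence

$$\frac1k\log\Lambda\to\log(\pi c_0)+\int_0^{\gamma_0}Z(\gamma)\,d\gamma,$$

and Theorem 4.1 gives the assertion. ∎
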